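# Local Values of the Dual Gap Function and Sharp Error Bounds for Strongly Monotone Lipschitz Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** To evaluate the dual gap function of a variational inequality one has to maximize a function which need not be concave, and a local solver returns only the value $v$ at a stationary point. We determine how well $v$ controls the distance from a feasible point $x$ to the solution $\bar x$ when the map is $\mu$-strongly monotone and $L$-Lipschitz on a closed convex feasible set. With $\kappa=L/\mu$, the least constant $K$ for which $\|x-\bar x\|\le K\sqrt{v/\mu}$ always holds is exactly $(\kappa+\sqrt{\kappa^2+8})/2$. For such local values, the constant $1+\kappa$ of Aussel, Dutta and Xu is therefore within $1$ of the optimum. The dual gap is at most $\kappa^2v$, and this factor is also optimal. For polynomial maps of degree at most $k$, in the worst case over feasible sets, the least $K$ is $2$ for $k=1$, has order $\sqrt\kappa$ for $k=2$, and has order $\min\{\kappa,(k\kappa)^{2/3}\}$ for $k\ge3$, uniformly in $k$ and $\kappa$. Two variables suffice for all these lower bounds.

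*Keywords:* Variational inequalities, dual gap function, error bounds, local maxima, Markov's inequality.

*2020 Mathematics Subject Classification:* 90C33, 90C26, 41A17.

## 1. Introduction and Motivation

Let $C\subset\mathbb R^n$ be non-empty, closed and convex, and let $f\colon\mathbb R^n\to\mathbb R^n$. A point $\bar x\in C$ solves the variational inequality $VI(f,C)$ if
$$\langle f(\bar x),z-\bar x\rangle\ge0,\quad\forall z\in C.$$
Throughout the article we assume that there are constants $0<\mu\le L$ such that, for all $z,z'\in C$,
$$\langle f(z)-f(z'),z-z'\rangle\ge\mu\|z-z'\|^2,\qquad \|f(z)-f(z')\|\le L\|z-z'\|. \tag{1}$$
The solution $\bar x$ then exists and is unique. We write $\kappa=L/\mu$. The *dual gap function* at a point $x\in C$ is
$$g_D(x)=\sup_{z\in C}\varphi(z),\qquad\text{where}\quad \varphi(z)=\langle f(z),x-z\rangle .$$
It is convex, and its only zero in $C$ is $\bar x$.

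This function goes back to Zukhovitskii, Polyak and Primak [15]. Its connection with weak sharp solutions is studied in [9], [14] and [4]. For strongly monotone maps, Yamashita and Fukushima [13] and Nesterov and Scrimali [10] obtain error bounds after adding a quadratic term to $\varphi$. Aussel, Dutta and Xu [1] work with $g_D$ itself. For compact $C$ they prove one bound which does not involve $L$ [1, Theorem 3.1], and also the bound [1, Theorem 3.4]
$$\|x-\bar x\|\le(1+\kappa)\sqrt{g_D(x)/\mu}. \tag{2}$$

At first sight (2) is far from optimal, since a standard midpoint argument replaces $1+\kappa$ by $2$ (Proposition 2.1). However, that argument needs the *global* maximum of $\varphi$. As [1] points out, this is a non-convex problem, and in computations one may have to use a local method. For instance, the experiments in [7, Appendix F.1] evaluate a restricted dual gap by sequential quadratic programming. The resulting number $v$ can be smaller than $g_D(x)$, which is the unsafe direction for a stopping criterion.

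Here the proof of (2) has an advantage which is not stated in [1]. It compares a maximizer of $\varphi$ only with points arbitrarily close to it. Consequently (2) remains true when $g_D(x)$ is replaced by the value of $\varphi$ at any *local* maximizer. We ask how far this stronger form of (2) can be improved.

Let us call the value $v$ of $\varphi$ at a stationary point a *local value* (Definition 2.2). Denote by $K(\kappa)$ and $G(\kappa)$ the least constants such that
$$\|x-\bar x\|\le K(\kappa)\sqrt{v/\mu},\qquad g_D(x)\le G(\kappa)\,v$$
for all $n$, all $f$ and $C$ satisfying (1) with $L/\mu\le\kappa$, all $x\in C$ and all local values $v$. We write $K_k(\kappa)$ and $G_k(\kappa)$ when $f$ is restricted to polynomial maps of degree at most $k$. Our main results are collected below, where $\asymp$ means equality up to absolute constant factors.

| Class of maps | Constant in the error bound | Largest ratio $g_D(x)/v$ |
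|---|---|---|
| all maps satisfying (1) | $(\kappa+\sqrt{\kappa^2+8})/2$ | $\kappa^2$ |
| degree at most $k$, $k\ge3$ | $\asymp\min\{\kappa,(k\kappa)^{2/3}\}$ | $\asymp\min\{\kappa^2,(k\kappa)^{4/3}\}$ |
| degree at most $2$ | $\asymp\sqrt\kappa$ | $\asymp\kappa$ |
| affine | $2$ | $1$ |

The last row is elementary. The first row gives $\kappa<K(\kappa)\le1+\kappa$, so the argument of [1] is asymptotically exact. The two middle rows show that the loss persists for polynomials of low degree. The exponent of $\kappa$ is $1/2$ for quadratic maps and $2/3$ for every fixed degree from three on. Degree of order $\sqrt\kappa$ is necessary and sufficient to reach the order of the general worst case. We also find the exact constant $\sqrt\kappa+1/\sqrt\kappa$ for gradient maps.

Lower estimates for the closely related Fitzpatrick and Haraux functions are obtained in [3] and [5] by inserting resolvent points in the supremum. They do not concern arbitrary stationary points. We know of no earlier error bound for local values other than the one implicit in [1], and of no earlier lower bounds for the constants above in the nonlinear case.

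Section 2 introduces local values and shows that the Lipschitz-free bound of [1] does not extend to them. Section 3 contains the exact constants, and Section 4 treats polynomial maps. Section 5 discusses the starting point of the local solver.

## 2. Local values of the dual gap function

We first record the standard estimate for the global value, for which we claim no novelty.

**Proposition 2.1.** *For every $x\in C$ we have $\|x-\bar x\|\le2\sqrt{g_D(x)/\mu}$. Equality holds when $f(z)=\mu z$ and $0\in C$.*

*Proof.* Let $z=(x+\bar x)/2$. Then
$$\varphi(z)=\langle f(z),z-\bar x\rangle\ge\langle f(\bar x),z-\bar x\rangle+\mu\|z-\bar x\|^2\ge\frac\mu4\|x-\bar x\|^2 .$$
If $f(z)=\mu z$ and $0\in C$, then $\bar x=0$ and $g_D(x)=\mu\|x\|^2/4$. □

It follows that
$$2\le K_k(\kappa)\le2\sqrt{G_k(\kappa)},\qquad k\ge1. \tag{3}$$

**Definition 2.2.** Let $x\in C$. A point $y\in C$ is *stationary* if
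$$\liminf_{t\downarrow0}\frac{\varphi(y+t(z-y))-\varphi(y)}{t}\le0,\quad\forall z\in C .$$
The number $v=\varphi(y)$ is then called a *local value* of the dual gap function at $x$. We always write $d=x-y$.

Every local maximizer of $\varphi$ on $C$ is stationary. Our upper bounds hold for all stationary points, while our examples use strict local maximizers. The results are therefore the same for either notion. If $f$ is affine, then $\varphi$ is concave on $C$ and $v=g_D(x)$. Hence $K_1(\kappa)=2$ and $G_1(\kappa)=1$.

In proving upper bounds we make two normalizations. First, we divide $f$ by $\mu$, so that $\mu=1$ and $L=\kappa$. Second, we assume that $C$ has non-empty interior. To achieve this, restrict $f$ to the affine hull of $C$ and project its values orthogonally onto the parallel subspace. This preserves (1), $\bar x$ and the values of $\varphi$ on $C$. It also takes gradients to gradients and does not raise the degree of a polynomial map. The case of a singleton $C$ is trivial.

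Let $\mathcal J$ be the compact convex set of matrices $J$ such that $\|J\|\le\kappa$ and $\langle Ju,u\rangle\ge\|u\|^2$ for all $u$.

**Lemma 2.3.** *Under these normalizations, let $y$ be stationary. Then there is $J\in\mathcal J$ such that $p=J^Td$ satisfies*
$$\langle p,z-y\rangle\le\langle f(y),z-y\rangle,\quad\forall z\in C, \tag{4}$$
$$\|p\|\le\kappa\|d\|,\qquad\|d\|^2\le\langle p,d\rangle\le v. \tag{5}$$
*If $f$ is a gradient map, then $J$ can be chosen symmetric.*

*Proof.* In the gradient case, replace $\mathcal J$ throughout by its subset of symmetric matrices.

For any $z,z'\in C$ there is $J\in\mathcal J$ with $f(z')-f(z)=J(z'-z)$. Indeed, suppose first that $z$ and $z'$ are interior points. The Jacobians of a sufficiently fine mollification of $f$ belong to $\mathcal J$ along $[z,z']$, and so does their average. By compactness of $\mathcal J$ we can remove the mollification and then pass to boundary points.

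Thus for $e\in C-y$ and $0<t\le1$ there is $J_t\in\mathcal J$ with
$$\frac{\varphi(y+te)-\varphi(y)}t=\langle J_t^Td-f(y+te),e\rangle .$$
Stationarity and continuity of $f$ give $\min_{J\in\mathcal J}\langle J^Td-f(y),e\rangle\le0$ for every $e\in C-y$.

The minimax theorem allows us to interchange infimum and supremum for a bi-affine function on two closed convex sets, one of which is bounded [11, Corollary 37.3.2]. As $\mathcal J$ is compact, a single $J$ therefore works for all $e$. This is (4). Taking $z=x$ gives $\langle p,d\rangle\le v$, and the rest of (5) follows from $J\in\mathcal J$. □

**Example 2.4.** Let $n=1$, $\kappa\ge1$, $C=[-\kappa-1,2]$ and $\varepsilon>0$. Choose a smooth $f$ with $f(0)=\kappa$ and $1\le f'\le\kappa$, such that $f'=\kappa$ on $[-\varepsilon,\infty)$ and $f'=1$ on $(-\infty,-2\varepsilon]$.

For $x=1$ we have $\varphi(z)=\kappa(1-z^2)$ near $0$. Thus $y=0$ is a strict local maximizer and $v=\kappa$. Since $f(z)\ge\kappa+z-2\varepsilon\kappa$ for $z\le0$, the zero $\bar x\in[-\kappa,0]$ of $f$ satisfies
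$$|x-\bar x|\ge1+\kappa-2\varepsilon\kappa. \tag{6}$$

Now take $\varepsilon=1/(2\kappa)$ and replace $f$, $C$, $x$ by $f(\kappa\,\cdot)/\kappa$, $C/\kappa$, $1/\kappa$. For the new problem,
$$\mu=1,\qquad|f(x)|=2,\qquad v=1/\kappa,\qquad|x-\bar x|\ge1 .$$
Letting $\kappa\to\infty$, we see that no error bound depending only on $\mu$, $\|f(x)\|$ and $v$ can tend to zero with $v$. In particular, [1, Theorem 3.1] does not extend to local values. □

## 3. Error bounds

**Theorem 3.1.** *Let $f$ satisfy (1) on the closed convex set $C$. For every $x\in C$ and every local value $v$ at $x$,*
$$\|x-\bar x\|\le\frac{\kappa+\sqrt{\kappa^2+8}}2\sqrt{\frac v\mu},\qquad\qquad g_D(x)\le\kappa^2v .$$

*Proof.* Normalize as in Section 2 and take $p$ from Lemma 2.3. Strong monotonicity, the definition of $\bar x$ and (4) give
$$\|y-\bar x\|^2\le\langle f(y),y-\bar x\rangle\le\langle p,y-\bar x\rangle .$$
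Completing the square, we get $\|y-\bar x-p/2\|\le\|p\|/2$. Hence
$$\|x-\bar x\|\le\|d+p/2\|+\|p\|/2. \tag{7}$$
By (5) we have $\|p\|\le\kappa\sqrt v$ and $\|d+p/2\|^2\le(2+\kappa^2/4)v$. This proves the first bound.

For the second, let $z\in C$ and $q=f(x)-f(y)$, so that $\|p+q\|\le2\kappa\|d\|$. By (4) and (5),
$$\langle f(y),x-z\rangle\le v-\langle p,z-y\rangle\le v-\|d\|^2+\langle p,x-z\rangle .$$
Using strong monotonicity once more, we conclude that
$$\begin{aligned}\varphi(z)&\le\langle f(x),x-z\rangle-\|x-z\|^2\\&\le v-\|d\|^2+\langle p+q,x-z\rangle-\|x-z\|^2\\&\le v+(\kappa^2-1)\|d\|^2\le\kappa^2v .\qquad\square\end{aligned}$$

To show that both constants are exact, we let the skew part of the Jacobian change slowly on a logarithmic scale. This device is familiar from elasticity, where a small strain can produce a large change of rotation; see John [8].

**Theorem 3.2.** *For every $\kappa\ge1$,*
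$$K(\kappa)=\frac{\kappa+\sqrt{\kappa^2+8}}2,\qquad G(\kappa)=\kappa^2 .$$
*Neither constant can be lowered even if $C$ is a disc in $\mathbb R^2$, the map $f$ is $C^\infty$ and satisfies (1) on the whole plane, and $y$ is an interior local maximizer of $\varphi$ with negative definite Hessian.*

*Proof.* The upper bounds are Theorem 3.1. For $\kappa=1$ the identity map gives the lower bounds.

Let $1<\kappa_0<\kappa$, $s=\sqrt{\kappa_0^2-1}$ and $\sigma\in[0,s]$. Choose a $C^\infty$ function $\Gamma\colon\mathbb R\to[-\sigma,s]$ with $|\Gamma'|\le1$, equal to $s$ near $-\infty$ and to $-\sigma$ on $[0,\infty)$. For $0<\varepsilon<1$ put
$$\gamma(t)=\Gamma\Big(\varepsilon\log\frac t{\min\{1,s\}}\Big)\quad(t>0),\qquad\gamma(0)=s .$$
Then $\gamma=s$ near $0$, $\gamma(t)=-\sigma$ for $t\ge\min\{1,s\}$, and $|t\gamma'(t)|\le\varepsilon$.

Identify $\mathbb R^2$ with $\mathbb C$, let $C$ be the closed disc of radius $\kappa$ about $0$, and define
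$$f(z)=1-is+\big(1+i\gamma(|z|)\big)z .$$
This map is $C^\infty$. Its derivative at $z$ differs from multiplication by $1+i\gamma(|z|)$ by a real linear map of norm at most $\varepsilon$. Thus (1) holds on the plane with $\mu=1-\varepsilon$ and $L=\kappa_0+\varepsilon$. For small $\varepsilon$ we have $L/\mu\le\kappa$.

For $x=1$ a direct computation gives
$$\varphi(z)=1-|z|^2+\big(s-\gamma(|z|)\big)\operatorname{Im}z .$$
Near $0$ this equals $1-|z|^2$. So $y=0$ is a local maximizer of the required kind, and $v=1$.

First take $\sigma=s$. Then $g_D(x)\ge\varphi(is)=1+s^2$, and so $G(\kappa)\ge\kappa_0^2$.

Next put $A=(\kappa_0+\sqrt{\kappa_0^2+8})/2>2$ and take $\sigma=s/(A^2-1)$. The point $-(1-is)/(1-i\sigma)$ has modulus between $1$ and $\kappa_0$. It is therefore a zero of $f$ in $C$, and equals $\bar x$. Hence
$$|x-\bar x|^2=\frac{4+(s+\sigma)^2}{1+\sigma^2}=\frac{4+A^4\sigma^2}{1+\sigma^2}.$$
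From $A-2/A=\kappa_0$ we obtain $s^2A^2=(A^2-1)(A^2-4)$, that is, $A^2(A^2-1)\sigma^2=A^2-4$. It follows that $|x-\bar x|=A$, and so $K(\kappa)\ge A\sqrt{1-\varepsilon}$.

It remains to let $\varepsilon\downarrow0$ and then $\kappa_0\uparrow\kappa$. □

For variational inequalities which come from convex minimization, the constant has a smaller order.

**Proposition 3.3.** *If $f$ is a gradient map satisfying (1), then every local value $v$ at $x\in C$ satisfies*
$$\|x-\bar x\|\le\Big(\sqrt\kappa+\frac1{\sqrt\kappa}\Big)\sqrt{\frac v\mu}.$$
*The constant is optimal for every $\kappa\ge1$, already for $n=1$.*

*Proof.* Put $A=\sqrt\kappa+1/\sqrt\kappa$, and take $p=Jd$ from Lemma 2.3 with $J$ symmetric. By (5) and (7), it suffices to prove
$$\|d+p/2\|+\|p\|/2\le A\sqrt{\langle p,d\rangle}.$$
This is trivial for $d=0$. Otherwise we may assume by homogeneity that $\langle p,d\rangle=1$.

The spectrum of $J$ lies in $[1,\kappa]$, so $J^2\preceq\kappa J$ and $J^2+\kappa I\preceq(1+\kappa)J$. With $t=\|p\|/\sqrt\kappa$, these relations give $t\le1$ and $\|d\|^2\le1+1/\kappa-t^2$. Therefore $A\ge\|p\|/2$ and
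$$(A-\|p\|/2)^2-\|d+p/2\|^2=A^2-A\|p\|-1-\|d\|^2\ge(1-t)(\kappa-t)\ge0 .$$
Optimality follows from (6), where $\mu=1$ and $v=\kappa$, on letting $\varepsilon\downarrow0$. □

## 4. Error bounds for polynomial maps

The example in Theorem 3.2 varies on many scales, and one may expect better bounds for polynomials of moderate degree. We shall use Markov's inequality [2, Section 5.1] in the following form: *if a real polynomial $q$ of degree at most $k$ has oscillation $\max q-\min q\le H$ on an interval of length $l$, then $|q'|\le k^2H/l$ on that interval.*

We first fix notation for the upper bounds. Let $f$ be polynomial and normalized as in Section 2, so that $Df(z)\in\mathcal J$ for all $z\in C$. The case $v=0$ is settled by Theorem 3.1. If $v>0$, we replace $f$ by $f(\sqrt v\,\cdot)/\sqrt v$ and rescale $C$, $x$, $y$ accordingly. We may thus assume that $v=1$, and then $\|d\|\le1$ by (5).

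Fix $w\in C$ with $\varphi(w)\ge0$. The point $\bar x$ is of this kind, and $g_D(x)$ is the supremum of $\varphi$ over such points. Put $e=w-y$ and $\eta=\|e\|$. On the triangle $T=\{(a,b):a,b\ge0,\ a+b\le1\}$ define
$$P(a,b)=\langle f(y+ad+be),d\rangle,\qquad Q(a,b)=\langle f(y+ad+be),e\rangle .$$
Subscripts $a$ and $b$ denote partial derivatives. Since $Df\in\mathcal J$, we have on $T$
$$0\le P_a\le\kappa,\qquad Q_b\ge0,\qquad|P_b|,|Q_a|\le\kappa\eta,\qquad(P_b+Q_a)^2\le4P_aQ_b. \tag{8}$$

Finally, let
$$\Lambda(t)=\langle f(y+te)-f(x),\,te-d\rangle .$$
The function $\varphi(y+te)+\Lambda(t)=\langle f(x),d-te\rangle$ is affine in $t$, and its first summand has a non-positive derivative at $t=0$. Hence
$$\varphi(w)+\Lambda(1)\le1+\Lambda(0)+\Lambda'(0). \tag{9}$$

**Theorem 4.1.** *Let $k\ge3$, $\kappa\ge1$ and $M=\min\{\kappa,(k\kappa)^{2/3}\}$. Then*
$$K_k(\kappa)\le6M,\qquad G_k(\kappa)\le36M^2 .$$

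*Proof.* If $k\ge\sqrt\kappa$, then $M=\kappa$ and Theorem 3.1 applies. Let $k<\sqrt\kappa$. It suffices to show that
$$Z:=\varphi(w)+\|x-w\|^2\le36(k\kappa)^{4/3}.$$
We may assume that $Z\ge1$. Then $\eta\le1+\sqrt Z\le2\sqrt Z$.

In (9) we have $\Lambda(1)\ge\|x-w\|^2$ and $\Lambda(0)\le\kappa$. Integration by parts gives
$$\begin{aligned}\Lambda'(0)&=-P_b(0,0)+Q(0,0)-Q(1,0)\\&=\int_0^1(1-a)P_{ab}(a,0)\,da-\int_0^1(P_b+Q_a)(a,0)\,da .\end{aligned} \tag{10}$$
By (8) and Markov's inequality for $P_a(a,\cdot)$ on $[0,1-a]$, the first integral is at most $(k-1)^2\kappa$.

For the second integral we bound the oscillation of $Q(a,\cdot)$. By (4) and (5), $-Q(0,0)\le\kappa\eta$. Since $P(0,1)-Q(0,1)=\varphi(w)\ge0$ and $P(0,0)=1$, we also have $Q(0,1)\le1+\kappa\eta$. Using $|Q_a|\le\kappa\eta$ and $Q_b\ge0$, we get
$$\begin{aligned}Q(a,1-a)-Q(a,0)&\le Q(0,1-a)-Q(0,0)+2\kappa\eta\\&\le1+4\kappa\eta\le9\kappa\sqrt Z .\end{aligned}$$
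As $Q(a,\cdot)$ is non-decreasing, Markov's inequality yields $Q_b(a,0)\le9k^2\kappa\sqrt Z/(1-a)$ for $a<1$. By (8),
$$|(P_b+Q_a)(a,0)|\le\frac{6k\kappa Z^{1/4}}{\sqrt{1-a}} .$$

Inserting these estimates in (9) and (10), we find
$$Z\le1+\kappa+(k-1)^2\kappa+12k\kappa Z^{1/4}\le k^2\kappa+12k\kappa Z^{1/4}.$$
Since $k<\sqrt\kappa$, we have $k^2\kappa\le(k\kappa)^{4/3}$. Thus $\zeta=Z^{1/4}(k\kappa)^{-1/3}$ satisfies $\zeta^4\le1+12\zeta$, which forces $\zeta<\sqrt6$. □

For the matching example we need a polynomial concentrated near an endpoint. The classical Legendre kernel has this property.

**Lemma 4.2.** *For every integer $m\ge1$ there is a polynomial $r$ of degree $m-1$, with $r(0)=1$ and $|r|\le1$ on $[0,1]$, such that $\rho=r^2+m^{-4}(r')^2$ satisfies*
$$2|rr'|\le m^2\rho\quad\text{and}\quad\rho\le5\quad\text{on }[0,1],\qquad\int_0^1\rho\le\frac2{m^2}.$$

*Proof.* Let $\ell_j$ be the Legendre polynomials on $[0,1]$, normalized by $\ell_j(0)=1$. They satisfy $|\ell_j|\le1$ on $[0,1]$ and $\int_0^1\ell_i\ell_j=\delta_{ij}/(2j+1)$. Moreover, $\ell_j\ell_j'$ equals $-j(j+1)$ at $0$ and $j(j+1)$ at $1$; see [12]. Since $\ell_j$ is orthogonal to $\ell_j''$, integration by parts gives $\int_0^1(\ell_j')^2=2j(j+1)$.

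Let $r=m^{-2}\sum_{j<m}(2j+1)\ell_j$. This is a convex combination of the $\ell_j$. Hence $r(0)=1$, $|r|\le1$, and
$$\int_0^1(r')^2\le m^{-2}\sum_{j<m}2j(j+1)(2j+1)=m^2-1 .$$
Orthogonality gives $\int_0^1r^2=m^{-2}$, and the bound on $\int_0^1\rho$ follows. Markov's inequality gives $|r'|\le2m^2$, so $\rho\le5$. The remaining inequality is $(|r|-m^{-2}|r'|)^2\ge0$. □

Our examples are obtained by reversing the passage from $f$ to $P$ and $Q$. Given polynomials $P,Q$ and a number $R\ge1$, put
$$f(z_1,z_2)=\big(P(a,b),\,Q(a,b)/R\big),\qquad a=z_1,\quad b=z_2/R. \tag{11}$$
Let $\Delta$ be the triangle with vertices $y=(0,0)$, $x=(1,0)$ and $(0,R)$. It corresponds to $(a,b)\in T$, and
$$\varphi=(1-a)P-bQ,\qquad Df=\begin{pmatrix}P_a&P_b/R\\Q_a/R&Q_b/R^2\end{pmatrix}.$$
In particular, $f$ is $1$-strongly monotone on $\Delta$ provided that, on $T$,
$$P_a\ge1,\qquad Q_b\ge R^2,\qquad(P_b+Q_a)^2\le4(P_a-1)(Q_b-R^2). \tag{12}$$

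In the next proof, the terms containing $\Psi$ are modelled on the classical bending displacement of a thin beam. They make $Q_b$ large without contributing to $P_b+Q_a$.

**Theorem 4.3.** *Let $k\ge3$, $\kappa\ge1$ and $M=\min\{\kappa,(k\kappa)^{2/3}\}$. Then*
$$K_k(\kappa)\ge\frac M{320},\qquad G_k(\kappa)\ge\Big(\frac M{640}\Big)^2 .$$
*These bounds hold already for compact $C\subset\mathbb R^2$, with $x,y,\bar x$ in the interior of $C$ and with $y$ a local maximizer of $\varphi$ having negative definite Hessian.*

*Proof.* By Proposition 2.1, an example for the first bound is also an example for the second. If $\kappa<200$, the identity map on a disc suffices. So let $\kappa\ge200$ and set
$$m=\min\Big\{\Big\lfloor\frac{k-1}2\Big\rfloor,\Big\lfloor\sqrt{\kappa/200}\Big\rfloor\Big\},\qquad R=\Big(\frac{m\kappa}{200}\Big)^{2/3},\qquad\tau=\frac{\sqrt R}m,\qquad W=R^2-1 .$$
Then $1\le m^2\le R$, $\tau\ge1$ and $200\tau R=\kappa$. Also $m\ge\min\{k,\sqrt\kappa\}/\sqrt{800}$, which gives $R\ge M/318$.

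Take $r$ and $\rho$ from Lemma 4.2, and let $\Psi$ be the polynomial determined by
$$\Psi''=17\tau m^2W\rho,\qquad\Psi(0)=1,\qquad\Psi(1)=0 .$$
Below, $r$, $\rho$ and $\Psi$ are evaluated at $b$, and $\lambda=1-a-b$. Define $f$ by (11) with
$$\begin{aligned}P&=\Psi+a+\frac{W}{3\tau m^2}\,a^3,\\Q&=\Psi+\lambda\Psi'+R^2(b-1)+Wr^2\lambda^2(\lambda+3a).\end{aligned}$$
Its degree is at most $2m+1\le k$.

*Strong monotonicity.* Differentiation gives
$$P_a=1+\frac{Wa^2}{\tau m^2},\qquad P_b=\Psi',\qquad Q_a=-\Psi'-6Wr^2a\lambda,$$
$$Q_b=R^2+W\lambda\big[17\tau m^2\rho+2rr'\lambda(\lambda+3a)-3r^2(\lambda+2a)\big].$$
On $T$ we have $\lambda(\lambda+3a)\le\lambda(3-2\lambda)\le9/8$ and $\lambda+2a\le2$. By Lemma 4.2, the last two terms in the bracket have total absolute value at most $(\frac98m^2+6)\rho\le8\tau m^2\rho$. Hence
$$9\tau m^2W\lambda\rho\le Q_b-R^2\le25\tau m^2W\lambda\rho. \tag{13}$$
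Since $r^4\le\rho$ and $\lambda^2\le\lambda$, it follows that
$$(P_b+Q_a)^2=36W^2r^4a^2\lambda^2\le36W^2a^2\lambda\rho\le4(P_a-1)(Q_b-R^2).$$
Thus (12) holds.

*The Lipschitz constant.* The derivative $\Psi'$ takes the value $-1$ somewhere in $[0,1]$. On this interval we therefore have
$$|\Psi'|\le1+\int_0^1\Psi''\le1+34\tau W\le34\tau R^2 .$$
Using also $R=\tau^2m^2$, $a\lambda\le1/4$, $\rho\le5$ and (13), we obtain on $T$
$$P_a\le2\tau R,\qquad\frac{|P_b|}R\le34\tau R,\qquad\frac{|Q_a|}R\le36\tau R,\qquad\frac{Q_b}{R^2}\le126\tau R .$$
So the Frobenius norm of $Df$ is at most $136\tau R$ on $\Delta$. By continuity of $Df$, there is a compact convex neighbourhood $C$ of $\Delta$ on which (1) holds with $\mu=0.99$ and $L=198\tau R$. For these constants $L/\mu=\kappa$.

*The solution and the local value.* We have $P(0,1)=Q(0,1)=0$, so $\bar x=(0,R)$. At the origin,
$$P=P_a=1,\qquad Q=1+\Psi'(0)-R^2+W=\Psi'(0)=P_b .$$
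Hence, at the origin, $\varphi=1$, $\varphi_a=P_a-P=0$ and $\varphi_b=P_b-Q=0$. The second derivatives there are
$$\varphi_{aa}=P_{aa}-2P_a=-2,\qquad\varphi_{ab}=P_{ab}-P_b-Q_a=0,$$
and, by (13),
$$\varphi_{bb}=\Psi''(0)-2Q_b\le-\tau m^2W\rho(0)-2R^2<0 .$$
Thus $y=0$ is a local maximizer with negative definite Hessian, and $v=1$. Since $\|x-\bar x\|\ge R$, we conclude that $K_k(\kappa)\ge\sqrt{0.99}\,R\ge M/320$. □

Degree three is needed in this construction, as the quadratic case shows.

**Proposition 4.4.** *For every $\kappa\ge1$,*
$$\sqrt{\kappa/6}\le K_2(\kappa)\le4\sqrt\kappa,\qquad\kappa/24\le G_2(\kappa)\le1+\kappa .$$

*Proof.* For the upper bounds we return to the setting of (9). Let $S_z$ be the symmetric part of $Df(z)$, which is affine in $z$. Then
$$\Lambda(t)=\tfrac12\big\langle(S_x+(1-t)S_y+tS_w)(te-d),\,te-d\big\rangle .$$
The difference $\Lambda(1)-\Lambda(0)-\Lambda'(0)$ is the sum of the coefficients of $t^2$ and $t^3$. So (9) becomes
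$$\varphi(w)\le1-\tfrac12\langle S_xe,e\rangle+\Big(\langle S_wd,e\rangle-\tfrac12\langle S_we,e\rangle\Big)-\langle S_yd,e\rangle .$$
The expression in large parentheses is at most $\frac12\langle S_wd,d\rangle\le\kappa/2$. Stationarity in the direction $d$ gives $\langle S_yd,d\rangle\le1$, and hence $|\langle S_yd,e\rangle|\le\sqrt\kappa\,\eta$. Therefore
$$0\le\varphi(w)\le1+\kappa-\tfrac12(\eta-\sqrt\kappa)^2 .$$
This gives $G_2(\kappa)\le1+\kappa$ and $\eta\le3\sqrt\kappa$. Taking $w=\bar x$, we get $K_2(\kappa)\le1+3\sqrt\kappa\le4\sqrt\kappa$.

By (3), it remains to prove the lower bound on $K_2(\kappa)$ for $\kappa\ge6$. Let $R=\sqrt{\kappa/6}$ and $C=\Delta$, and use (11) with
$$P=1+a-b+2R^2b(a+b-1),\qquad Q=a+R^2(b^2+b-2+2a-a^2).$$
Here $P_a-1=Q_b-R^2=2R^2b$ and $P_b+Q_a=4R^2b$, so (12) holds. Every entry of $Df$ has absolute value at most $3R^2$ on $\Delta$. Hence (1) holds with $\mu=1$ and $L=6R^2=\kappa$.

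Since $P(0,1)=Q(0,1)=0$, we have $\bar x=(0,R)$. Finally, $\varphi(a,0)=1-a^2$ and $\varphi_b(0,0)=-1$. Thus the origin is a strict local maximizer on $C$ with $v=1$, and $K_2(\kappa)\ge R$. □

**Remark 4.5.** At fixed degree, the growth of $K_k(\kappa)$ is due to the asymmetry of the Jacobian. If $f$ is a polynomial *gradient* map of degree at most $k$ satisfying (1), then
$$\|x-\bar x\|\le(1+k)\sqrt{v/\mu},$$
whatever the value of $L$.

To see this, take $w=\bar x$ in the setting of (8) and put $E=-Q(0,0)$. Since $Q(0,1)\le0$, we have $\eta^2\le Q(0,1)-Q(0,0)\le E$. Markov's inequality then gives $Q_b(0,0)\le k^2E$. Stationarity gives $P_a(0,0)\le1$ and $P_b(0,0)\le-E$. As $P_b=Q_a$, (8) yields $E^2\le k^2E$, and so $\eta\le k$. □

## 5. A final remark

Our lower bounds concern the worst local maximizer. Whether a solver finds it depends on the starting point, and random starting points give no protection in general.

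Take the planar example of Theorem 4.3, for $\kappa\ge200$, or the example for $K(\kappa)$ in Theorem 3.2, for $\kappa>1$. Extend it to $\mathbb R^2\times\mathbb R^{n-2}$ by $F(z,u)=(f(z),\mu u)$. At the point $(x,0)$ the function to be maximized is $\varphi(z)-\mu\|u\|^2$. Its gradient vanishes at $0$, and its Hessian lies between $-\beta I$ and $-\alpha I$ on a ball $B$ of radius $\delta$ about $0$. Here $\alpha,\beta,\delta>0$ do not depend on $n$.

Let the feasible set be the simplex with vertices $0$, $(x,0)$, $(\bar x,0)$ and $(0,\delta e_j/2)$, where $e_1,\dots,e_{n-2}$ are the coordinate vectors. The constants $\mu$ and $L$, the local value at $0$ and the distance to the solution are unchanged. Each barycentric coordinate of a uniformly distributed point of this simplex exceeds $t\in[0,1]$ with probability $(1-t)^n$. Applying this to the vertices $(x,0)$ and $(\bar x,0)$, we see that the point lies in $B$ with probability at least $1-2\exp(-cn)$, where $c>0$ depends only on the planar example. Inside $B$, each projected gradient ascent step with step size $1/\beta$ multiplies the distance to $0$ by at most $1-\alpha/\beta$. So this method converges to the bad local maximizer from all but an exponentially small fraction of the starting points.

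A well chosen start does help. Let $y_0$ be the projection of $x-f(x)/(2L)$ onto $C$. It maximizes over $C$ the function $\langle f(x),x-z\rangle-L\|x-z\|^2$, which defines Fukushima's regularized gap [6] and is a minorant of $\varphi$. The usual comparison with $z=x+(\bar x-x)/(2\kappa)$ gives $\varphi(y_0)\ge\mu\|x-\bar x\|^2/(4\kappa)$. Any ascent method started at $y_0$ therefore returns a value $v$ with
$$\|x-\bar x\|\le2\sqrt\kappa\,\sqrt{v/\mu}.$$
For methods which stop at a local maximizer, the order $\sqrt\kappa$ cannot be improved, because in Example 2.4 the point $y_0$ is the local maximizer $0$.

The polynomial examples of Section 4 use thin feasible sets which depend on $\kappa$, and they are required to be monotone only on those sets, as in [1]. We leave open the growth of the optimal constant for polynomial maps which are also monotone on all of $\mathbb R^n$.

## References

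[1] D. Aussel, J. Dutta, A. C. Xu: The dual gap function and error bounds for strongly monotone variational inequalities, J. Convex Analysis 25(4) (2018) 1121–1138.

[2] P. Borwein, T. Erdélyi: Polynomials and Polynomial Inequalities, Graduate Texts in Mathematics 161, Springer, New York (1995).

[3] G. Carlier: Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport, SIAM J. Optim. 33 (2023) 1463–1472.

[4] C. Charitha, J. Dutta, D. R. Luke: Lagrange multipliers, (exact) regularization and error bounds for monotone variational inequalities, Math. Prog. 161 (2017) 519–549.

[5] P. L. Combettes, J. N. Mayrand: Lower bounds on the Haraux function, arXiv:2508.15735 (2025).

[6] M. Fukushima: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, Math. Prog. 53 (1992) 99–110.

[7] E. Greenberg, N. Loizou: Extragradient and past extragradient methods for $(L_0,L_1)$-Lipschitz variational inequalities, arXiv:2610.16886 (2026).

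[8] F. John: Rotation and strain, Comm. Pure Appl. Math. 14 (1961) 391–413.

[9] P. Marcotte, D. Zhu: Weak sharp solutions of variational inequalities, SIAM J. Optim. 9(1) (1998) 179–189.

[10] Yu. Nesterov, L. Scrimali: Solving strongly monotone variational and quasi-variational inequalities, Discrete Contin. Dyn. Syst. 31(4) (2011) 1383–1396.

[11] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).

[12] G. Szegő: Orthogonal Polynomials (4th edition), American Mathematical Society, Providence (1975).

[13] N. Yamashita, M. Fukushima: Equivalent unconstrained minimization and global error bounds for variational inequality problems, SIAM J. Control Optim. 35(1) (1997) 273–284.

[14] J. Zhang, C. Wan, N. Xiu: The dual gap function for variational inequalities, Appl. Math. Optim. 48(2) (2003) 129–148.

[15] S. I. Zukhovitskii, R. A. Polyak, M. E. Primak: Two methods of search for equilibrium points of n-person concave games, Soviet Math. Doklady 10 (1969) 279–282.
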